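# Local recovery bounds without the logarithm for regions of interest in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local recovery bound controls the error of weighted $\ell_1$ minimization on a prior support $T$ only. We ask how small its constant can be when $m$ measurements of a signal of length $n$ are taken before $T$ is revealed. For intervals of length $t\le m^{1/2-\delta}$, with $nt\le m^{2-\delta}$, we construct matrices with constant $O(m^{-1/2})$, which is optimal. This removes both the factor $\sqrt t$ of the known local bound and the logarithm of the optimal global bound. We also prove that the logarithm returns for scattered supports of polynomial size and, in stable recovery with incoherent matrices, for intervals longer than $m^{1/2+\delta}$.

## 1 Introduction

Compressed Sensing estimates $x\in\mathbb R^n$ from $m<n$ linear measurements. If a set $T$ of important coordinates is known, one can give it a smaller weight in $\ell_1$ minimization [2, 3]. Most guarantees for this method are global: they bound the error on all coordinates. With interior tomography in mind, Najiya, Sonkar and Sastry [1] bounded the error on $T$ alone. Their constant in front of the $\ell_1$ tail has order at least $\sqrt{|T|/m}$. The best global constant has order $\sqrt{\log(en/m)/m}$ [4, 5].

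### 1.1 Motivation for this work

Once $|T|$ exceeds $\log(en/m)$, this local constant is no better in order than the global one. Is a large region really easier to recover than the whole signal?

The answer depends on the shape of the region. The set $T$ in [1] is arbitrary, whereas a region of interest is contiguous. We show that intervals of polynomial length can be recovered with the same order of error as a single coordinate, and that arbitrary sets of that size cannot.

Section 2 gives notation and earlier results. Section 3 contains the construction and two lower bounds. Section 4 compares the resulting rates, and Section 5 concludes.

## 2 Compressed sensing

Write $[n]=\{1,\dots,n\}$. Let $x_T$ be the restriction of $x$ to $T$, and $x_k$ its best $k$-term approximation. The data satisfy $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$. If the columns $a_j$ are unit vectors, the coherence is $\mu=\max_{j\ne l}|\langle a_j,a_l\rangle|$. The Welch bound gives $\mu\ge(2m)^{-1/2}$ for $n\ge2m$. Logarithms are natural.

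**Theorem 2.1** (Kashin [4], Garnaev and Gluskin [5]; see [6] for this form). *There are absolute constants $c,C>0$ such that the following holds for $C\log n\le m<n$. Every $A$ has a null vector $h\neq0$ with $\|h\|_2\ge c\sqrt{\log(en/m)/m}\,\|h\|_1$. Some matrix with entries $\pm m^{-1/2}$ has $\mu\le C\sqrt{(\log n)/m}$ and*
$$\|h\|_2\le C\|Ah\|_2+C\sqrt{\log(en/m)/m}\,\|h\|_1\qquad(h\in\mathbb R^n).$$

### 2.1 Compressed sensing with a prior support

For $w\in[0,1]$, let $x^*$ be any solution of
$$(P_{1,w})\qquad \min_z\ w\|z_T\|_1+\|z_{T^c}\|_1\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon .$$
We say that $A$ has *local constants* $(c_0,c_1)$ on $T$ if
$$\|h_T\|_2\le c_0\|Ah\|_2+c_1\|h\|_1\qquad(h\in\mathbb R^n).\tag{1}$$
This property passes to subsets of $T$ and survives the deletion of columns. The following standard arguments show that it governs local recovery.

**Lemma 2.2.**

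(i) *If (1) holds and $4c_1\sqrt{|T|}\le1$, then for every $w\in[0,1]$,*
$$\|x^*_T-x_T\|_2\le4c_0\epsilon+4c_1\|x_{T^c}\|_1 .$$

(ii) *If any decoder, knowing $T$ and $\epsilon$, always estimates $x_T$ within $c_0\epsilon+c_1\|x\|_1$, then (1) holds. If it does so for $\epsilon=0$, then (1) holds on $\ker A$.*

(iii) *If (1) holds on $\ker A$ for all singletons, then $c_1\ge(1-m/n)/(1+\sqrt m)$.*

**Proof.** (i) Put $h=x^*-x$. Then $\|Ah\|_2\le2\epsilon$, and minimality gives $\|h_{T^c}\|_1\le w\|h_T\|_1+2\|x_{T^c}\|_1$. Hence $\|h\|_1\le2\sqrt{|T|}\|h_T\|_2+2\|x_{T^c}\|_1$. Insert this in (1).

(ii) Both $h$ and $-h$ are consistent with $y=0$ and $\epsilon=\|Ah\|_2$.

(iii) Let $P$ project orthogonally onto the row space, and choose $i$ with $P_{ii}\le m/n$. The null vector $h=e_i-Pe_i$ has $h_i\ge1-m/n$ and $\|h\|_1\le1+\sqrt m$. ∎

### 2.2 Previous work

**Theorem 2.3** (Najiya et al. [1]). *Let $A$ have unit columns. Put $T_0=\operatorname{supp}x_k$, $t=|T|$ and $\alpha=|T\cap T_0|/t$. If $d=1+\mu+w\mu\sqrt t-\mu t(2w\sqrt\alpha+1)>0$, then*
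$$\|x_T^*-x_T\|_2\le\frac{2\sqrt{1+(t-1)\mu}}{d}\,\epsilon+\frac{2\mu\sqrt t}{d}\big(w\|x_{T\setminus T_0}\|_1+\|x_{T^c}\|_1\big).\tag{2}$$

The tail in (2) lies between $\|x_{T^c}\|_1$ and $\|x\|_1$. Our upper bounds use the former and our lower bounds the latter, so both apply to that tail.

The case $t=1$ is the deterministic point query problem. There the order $m^{-1/2}$ is attainable for $n$ polynomial in $m$, and the lower bound in Lemma 2.2(iii) goes back to Gluskin; see [7]. Price [8] treats larger sets, with a randomized guarantee for each fixed signal. For a partition into blocks, (1) on $\ker A$ is a Gelfand width estimate in a mixed norm; see [9] for that subject. I know of no earlier bound of order $m^{-1/2}$ for all intervals when both $t$ and $n/m$ grow.

Our matrix is a submatrix of a partial Fourier transform of DeVore's matrix [10]. Quadratic Gauss sums also underlie the explicit restricted isometries of [11]; see [12] for recent progress on that problem.

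We use two published tools. Let $q$ be odd, and let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Let $\chi$ be the quadratic character, with $\chi(0)=0$.

**Theorem 2.4** (Gauss, Weil; see [13, Ch. II]). *There is $G$ with $|G|=\sqrt q$ such that, for $a\neq0$ and all $b$,*
$$\sum_z\psi(az^2+bz)=G\chi(a)\psi\Big(-\frac{b^2}{4a}\Big),\qquad\sum_z\chi(z)\psi(bz)=G\chi(b).$$
*If a monic polynomial $f$ is not a square, then $|\sum_z\chi(f(z))\psi(bz)|\le(\deg f)\sqrt q$. For $b=0$ the bound is $(\deg f-1)\sqrt q$.*

The second tool is the $L_s$ case of Talagrand's extension of Bourgain's $\Lambda(p)$ theorem [14] to 2-smooth spaces.

**Theorem 2.5** (Talagrand [15]). *Let $2<s<\infty$, $\eta>0$ and $S,\tau\ge1$. Suppose $f_1,\dots,f_p$ satisfy $\|f_i\|_{L_s}\le S$ and $\|\sum u_if_i\|_{L_s}\le\sqrt\tau\|u\|_2$ for all real $u$. Then some $I\subset[p]$ with $|I|\ge p^{1-\eta}/\tau$ satisfies*
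$$\Big\|\sum_{i\in I}u_if_i\Big\|_{L_s}\le K(s,\eta,S)\|u\|_2\qquad(u\in\mathbb R^I).$$

## 3 Local recovery bounds

The main result is the following. An interval is a set of consecutive indices.

**Theorem 3.1.** *For $0<\delta<1/2$ there are $K$ and $m_0$ with the following property. Suppose*
$$m\ge m_0,\qquad t\le m^{1/2-\delta},\qquad nt\le m^{2-\delta}.$$
*Then there is $A\in\mathbb R^{m\times n}$ with unit columns such that*
$$\|x_T^*-x_T\|_2\le K\epsilon+\frac K{\sqrt m}\|x_{T^c}\|_1\tag{3}$$
*for every interval $T$ with $|T|\le t$, every $w\in[0,1]$ and all $x,y$ with $\|y-Ax\|_2\le\epsilon$. If $n\le m^{3/2-\delta}$, one can also arrange $\mu\le8/\sqrt m$.*

**Proof.** The columns will be grouped into blocks. For each block we find a linear map into $L_1$ that turns all outside columns into narrow spikes, while every combination of the block's own columns stays spread out.

*Step 1: a coset.* Let $p<q$ be powers of 3, and let $H\subset\mathbb F_q$ be an additive subgroup of order $p$. Its annihilator
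$$H^\perp=\{\xi:\psi(\xi\lambda)=1\text{ for all }\lambda\in H\}$$
has order $q/p$. For a coset $\Omega\ne H$ of $H$, put
$$\phi(c)=p^{-1/2}\sum_{\lambda\in\Omega}\chi(\lambda)\psi(\lambda c)\qquad(c\in\mathbb F_q).$$
Note that $\chi^2=1$ on $\Omega$. All $L_s$ norms refer to the uniform probability measure on $\mathbb F_q$. By Parseval's identity,
$$\|\phi\|_{L_4}^4=1+p^{-2}\sum_{v\in H\setminus\{0\}}C_v(\Omega)^2,\qquad C_v(\Omega)=\sum_{\lambda\in\Omega}\chi(\lambda(\lambda+v)).$$
For $v\ne0$, Parseval's identity on $\mathbb F_q/H$ and Theorem 2.4 give
$$\sum_{\Omega\in\mathbb F_q/H}C_v(\Omega)^2=\frac pq\sum_{\xi\in H^\perp}\Big|\sum_{\lambda\in\mathbb F_q}\chi(\lambda(\lambda+v))\psi(\xi\lambda)\Big|^2\le4q .$$
There are at least $2q/(3p)$ cosets other than $H$. We may therefore fix one with $\|\phi\|_{L_4}^4\le7$.

*Step 2: a set of shifts.* Let $\Gamma$ be a set of $p$ representatives of $\mathbb F_q/H^\perp$. The functions $\phi(\cdot+\gamma)$, $\gamma\in\Gamma$, are orthonormal. A combination $f=\sum u_\gamma\phi(\cdot+\gamma)$ has at most $p$ frequencies, so $\|f\|_\infty\le\sqrt p\|u\|_2$. Consequently $\|f\|_{L_s}^2\le p^{1-2/s}\|u\|_2^2$ for $s\ge2$.

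Put $\eta=\delta/4$ and define $s\in(2,4)$ by $1-2/s=\eta/2$. Apply Theorem 2.5 with $\eta/2$, $S=7^{1/4}$ and $\tau=p^{\eta/2}$. It gives $\Lambda\subset\Gamma$ with $|\Lambda|\ge p^{1-\eta}$ such that the $L_s$ and $L_2$ norms are equivalent on the span of the corresponding shifts. By Hölder's inequality there is $\kappa=\kappa(\delta)>0$ with
$$\Big\|\sum_{\gamma\in\Lambda}u_\gamma\phi(\cdot+\gamma)\Big\|_{L_1}\ge\kappa\|u\|_2\qquad(u\in\mathbb R^\Lambda).\tag{4}$$

*Step 3: the matrix.* For $b=(b_1,b_2)\in\mathbb F_q^2$, write $Q_b(z)=b_1z^2+b_2z$. Define
$$\Phi_{(\lambda,z),(b,\gamma)}=(pq)^{-1/2}\,\psi\big(\lambda(Q_b(z)+\gamma)\big),$$
with rows $(\lambda,z)\in\Omega\times\mathbb F_q$ and columns $(b,\gamma)\in\mathbb F_q^2\times\Lambda$. Let $A$ consist of $\operatorname{Re}\Phi$ stacked on $\operatorname{Im}\Phi$. It has $2pq$ rows and unit columns, and $\|Ah\|_2=\|\Phi h\|_2$ for real $h$. The columns with a given $b$ form a block. We claim that, for every $b$,
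$$\kappa\|h_b\|_2\le\|Ah\|_2+(pq)^{-1/2}\sum_{b'\ne b}\|h_{b'}\|_1 .\tag{5}$$

Fix $b$ and set
$$Y(\lambda)=q^{-1/2}\sum_z\psi(-\lambda Q_b(z))\,(\Phi h)(\lambda,z).$$
Cauchy–Schwarz gives $\|Y\|_2\le\|Ah\|_2$. Blocks $b'\ne b$ with $b_1'=b_1$ contribute zero to $Y$. The Gauss sum evaluates the others:
$$\sqrt p\,Y(\lambda)=\sum_\gamma h_{b,\gamma}\psi(\lambda\gamma)+\frac Gq\,\chi(\lambda)\sum_{b':\,b'_1\ne b_1}\sum_\gamma\chi(b_1'-b_1)\,h_{b',\gamma}\,\psi\big(\lambda(\gamma+c_{b'})\big).$$
Here $c_{b'}=-(b_2'-b_2)^2/(4(b_1'-b_1))$ does not depend on $\lambda$. Every outside column carries the same factor $\chi(\lambda)$.

Multiply by $p^{-1/2}\chi(\lambda)\psi(\lambda c)$ and sum over $\lambda\in\Omega$. As functions of $c$, the three parts behave as follows.

- The left side has $L_2$ norm $\|Y\|_2$, so its $L_1$ norm is at most $\|Ah\|_2$.
- The first sum becomes $\sum_\gamma h_{b,\gamma}\phi(c+\gamma)$, to which (4) applies.
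- In an outside term the factors $\chi(\lambda)$ cancel. What remains is a coefficient of modulus $(pq)^{-1/2}|h_{b',\gamma}|$ times a translate of $\sum_{\lambda\in\Omega}\psi(\lambda c)$. This last function has modulus $p$ on $H^\perp$ and vanishes elsewhere, so its $L_1$ norm is 1.

The triangle inequality proves (5).

Columns in one block are orthogonal. For columns in different blocks, the inner product is zero or has modulus at most
$$\frac1{p\sqrt q}\max_c\Big|\sum_{\lambda\in\Omega}\chi(\lambda)\psi(\lambda c)\Big|.$$
The indicator of $\Omega$ is an average of unimodular multiples of additive characters, so the maximum is at most $\sqrt q$. Thus $\mu\le1/p$.

*Step 4: the parameters.* Let $p$ be the least power of 3 with $p^{1-\eta}\ge t$. Then $p\le3tm^\eta$. Let $q$ be the largest power of 3 with $2pq\le m$. For large $m$ we have $q>p$, and the number of columns is at least
$$q^2t\ge\frac{m^2t}{36p^2}\ge\frac{m^{2-2\eta}}{324\,t}\ge n .$$

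If $n\le m^{3/2-\delta}$, take instead $q=3p$, with $p$ the largest power of 3 such that $6p^2\le m$. For large $m$ we have $p^{1-\eta}\ge t$ and $q^2p^{1-\eta}\ge n$. Moreover $\mu\le1/p\le8/\sqrt m$.

In both cases $pq\ge m/18$. List the blocks consecutively, delete surplus columns and add zero rows. An interval of length at most $t$ meets at most two blocks. Hence (5) gives (1) with
$$c_0=\frac{\sqrt2}\kappa,\qquad c_1=\frac6{\kappa\sqrt m}.$$
For large $m$ we have $4c_1\sqrt t\le1$, and Lemma 2.2(i) yields (3) with $K=24/\kappa$. ∎

**Remark 3.2 (an explicit case).** Let $q=3p$ and $27t^2\le\sqrt q$. Then every coset $\Omega\ne H$ and every $t$-element set $\Lambda\subset\Gamma$ satisfy (4) with $\kappa=1/2$.

Indeed, expanding the indicator of $\Omega$ in characters writes $f=\sum u_\gamma\phi(\cdot+\gamma)$ as $\sum_{i\le3t}v_i\chi(\cdot+c_i)$, with distinct $c_i$ and $\|v\|_2=\|u\|_2$. In the fourth moment, the quadruples that pair up contribute at most $3\|v\|_2^4$. By Theorem 2.4 the rest contribute at most $3q^{-1/2}\|v\|_1^4\le\|v\|_2^4$. So $\|f\|_{L_1}\ge\|f\|_{L_2}^3/\|f\|_{L_4}^2\ge\|u\|_2/2$.

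With $m=2pq$, each block has local constants $(2,\,2\sqrt{2/m})$. As $t\to\infty$, the second is within a factor $2\sqrt2+o(1)$ of Lemma 2.2(iii).

**Remark 3.3 (images).** The blocks may be assigned to the square tiles of an image. Inequality (5) then gives (3), with a larger $K$, for every disc whose diameter is at most the side of a tile.

The next theorem shows that the exponent $1/2$ in the restriction on $t$ is sharp for stable recovery with incoherent matrices.

**Theorem 3.4.** *Let $0<\delta\le1/10$, $m\ge m_0(\delta)$ and $n\ge m^{1+3\delta}$. Let $A$ have unit columns and $\mu\le m^{-1/2+\delta}$. Suppose that (1) holds with $c_0\le m^\delta$ for all intervals of length $t$, where $m^{1/2+4\delta}\le t\le n$. Then*
$$c_1\ge\frac19\sqrt{\frac{\delta\log m}m}.$$

**Proof.** We may assume $t=\lceil m^{1/2+4\delta}\rceil$. After deleting columns, we may assume $t\mid n$ and $n\ge m^{1+3\delta}/2$. Put $B=mc_1^2$. We may assume $B\le\log m$, so that $c_1\sqrt t=o(1)$. Partition $[n]$ into intervals $T$ of length $t$.

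By (1) and the separation theorem, each $g$ supported on $T$ can be written as
$$g=A^\top\nu(g)+r(g),\qquad\|\nu(g)\|_2\le c_0\|g\|_2,\qquad\|r(g)\|_\infty\le c_1\|g\|_2 .$$
Choose $\nu(g)$ of least norm, which is a measurable choice. Let $g$ be standard Gaussian in $\mathbb R^T$.

*Step 1: the linear part of $r$.* Let $D_T=\mathbb E\,r(g)g^\top\in\mathbb R^{n\times T}$. By Bessel's inequality, its rows have norm at most $c_1\sqrt t$. Place the $D_T$ side by side to form an $n\times n$ matrix $D$. The columns of $I-D$ lie in the row space of $A$, so $\operatorname{rank}(I-D)\le m$.

Let $\Pi_T$ be the spectral projection of $D_T^\top D_T$ onto the eigenvalues at most $2nc_1^2$. Since $\|D_T\|_F^2\le nc_1^2t$, its rank is at least $t/2$. With $\Pi=\bigoplus_T\Pi_T$,
$$\sqrt m\,\|(I-D)\Pi\|_F\ge\operatorname{tr}\big((I-D)\Pi\big)\ge n/2-nc_1\sqrt t\ge n/3 .$$
Thus $\|D\Pi\|_F\ge n/(3\sqrt m)-\sqrt n\ge n/(4\sqrt m)$. Fix $T$ with $\|D_T\Pi_T\|_F^2\ge nt/(16m)$.

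Let $d_j$ be the rows of $D_T\Pi_T$, and put
$$J=\{j:\|d_j\|_2^2\ge t/(32m)\},\qquad\theta_j=d_j/\|d_j\|_2\quad(j\in J).$$
As $\|d_j\|_2^2\le c_1^2t$, we have $|J|\ge n/(32B)$. The choice of $\Pi_T$ gives $\sum_J\theta_j\theta_j^\top\preceq(64nB/t)I$. Hence
$$\frac1{|J|^2}\sum_{j,l\in J}\langle\theta_j,\theta_l\rangle^2\le\frac{2048B^2}t.\tag{6}$$

*Step 2: test functions.* We use a Gaussian version of the classical Riesz product. Put $s^2=\frac\delta2\log m$ and
$$Z_j=e^{-s^2/2}\sinh\big(s\langle\theta_j,g\rangle\big),\qquad Z_j'=Z_j-s\langle\theta_j,g\rangle .$$
Gaussian integration shows that $\mathbb EZ_j'g=0$ and, with $\rho=\langle\theta_j,\theta_l\rangle$,
$$|\mathbb EZ_j'Z_l'|=|\sinh(s^2\rho)-s^2\rho|\le e^{s^2}\rho^2 .$$
Separating the terms $j=l$ and using (6), we get
$$\mathbb E\Big\|\frac1{|J|}\sum_JZ_j'a_j\Big\|_2^2\le e^{s^2}\Big(\frac{32B}n+\frac{2048\mu B^2}t\Big).\tag{7}$$

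The function $|Z_j|$ is at most the density, relative to the law of $g$, of the equal mixture of $N(\pm s\theta_j,I)$. Therefore $\mathbb Er_jZ_j\le c_1\sqrt{t+s^2}$. On the other hand, since $Z_j'$ is orthogonal to linear functions,
$$\mathbb Er_jZ_j=s\|d_j\|_2-\mathbb E\,Z_j'\langle a_j,\nu\rangle .$$
Average over $J$, apply Cauchy–Schwarz with (7) and $\mathbb E\|\nu\|_2^2\le c_0^2t$, and multiply by $\sqrt{m/t}$:
$$\frac s{\sqrt{32}}\le\sqrt{B\Big(1+\frac{s^2}t\Big)}+c_0e^{s^2/2}\Big(\frac{32Bm}n+\frac{2048B^2\mu m}t\Big)^{1/2}.$$
The last term is $O(m^{-\delta/4}\log m)$. Thus $\sqrt B\ge(\frac18-o(1))\sqrt{\delta\log m}$. ∎

Finally, intervals cannot be replaced by arbitrary sets in Theorem 3.1. This result needs no assumption on the matrix.

**Theorem 3.5.** *Let $M=\lfloor\frac1{25}\log\min\{t,m,n/m\}\rfloor\ge1$. If $\|h_T\|_2\le c_1\|h\|_1$ for all $h\in\ker A$ and all sets with $|T|\le t$, then*
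$$c_1\ge\sqrt{\frac M{68m}}.$$

**Proof.** We use the hyperbolic cosine potential familiar from discrepancy theory [16]. Put $t'=\min(t,m)$. The definition of $M$ gives $n\ge8me^M$ and $t'\ge5M^24^{16M}$.

Suppose the conclusion fails, and let $V$ be the row space of $A$. By duality, $\operatorname{dist}_\infty(u,V)\le c_1\|u\|_2$ for every $t$-sparse $u$. So for such $u$ with $\|u\|_2^2\le68mM$ we can define
$$F(u)=\min\Big\{\frac1n\sum_j\cosh r_j:\ r\in u+V,\ \|r\|_\infty\le M\Big\}\in[1,e^M].$$

*Claim.* If $|\operatorname{supp}u|<t'$ and $\|u\|_2^2\le64mM$, there are $i\notin\operatorname{supp}u$ and $s\in\mathbb R$ with
$$16m\,4^{-16M}\le s^2\le4m,\qquad F(u+se_i)\ge e^{s^2/(64m)}F(u).$$

Given the claim, start from $u=0$. Each step preserves $F(u)\ge e^{\|u\|_2^2/(64m)}$, and hence $\|u\|_2^2\le64mM$. After $t'$ steps, however, $\|u\|_2^2\ge80mM^2$. This is a contradiction.

To prove the claim, let $r$ attain $F(u)$. The probabilities $\pi_j=\cosh r_j/(nF(u))$ are at most $1/(8m)$. Let $R(i,j)=\sum_lv_l(i)v_l(j)$, where $(v_l)$ is an orthonormal basis of $V$ in $L_2(\pi)$. Then $\sum_i\pi_iR(i,i)\le m$ and $\pi(\operatorname{supp}u)\le1/8$. So some $i\notin\operatorname{supp}u$ has $R(i,i)\le2m$. With $k_j=|R(i,j)|$, this says $\sum_j\pi_jk_j^2\le2m$.

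We choose a scale at which the large $k_j$ matter little. Let $\theta$ range over $2^{-l}m^{-1/2}$, $1\le l\le16M$. Summing a geometric series,
$$\sum_\theta\theta^{-1}\sum_{j:\,\theta k_j>1}\pi_jk_j\le2\sum_j\pi_jk_j^2\le4m .$$
Hence some $\theta$ satisfies
$$\sum_{j:\,\theta k_j>1}\pi_j\theta k_j\le\frac{m\theta^2}{4M}.\tag{8}$$
Put $s=4m\theta$. Then $s^2$ is in the required range, and $s\ge8M$.

Let $r^\pm$ attain $F(u\pm se_i)$. Their midpoint is feasible for $u$, so first-order optimality gives $\sum_j(r_j^++r_j^--2r_j)\sinh r_j\ge0$. Choose the sign for which $d=r^\pm-r$ has $\sum_jd_j\sinh r_j\ge0$.

We have $\|d\|_\infty\le2M$ and $v=\pm se_i-d\in V$. The identity $v_i=\sum_j\pi_jR(i,j)v_j$ gives
$$\sum_j\pi_jk_j|d_j|\ge s\big(1-\pi_iR(i,i)\big)-2M\ge s/2 .$$
If $\theta k_j\le1$, then $\theta k_j|d_j|\le\min(d_j^2,|d_j|)+\theta^2k_j^2/4$. Using (8) for the other indices,
$$2m\theta^2=\frac{\theta s}2\le\sum_j\pi_j\min(d_j^2,|d_j|)+m\theta^2 .$$
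The sum is therefore at least $m\theta^2=s^2/(16m)$.

The inequality $e^z\ge1+z+\frac13\min(z^2,|z|)$ implies
$$\cosh(r_j+d_j)\ge\cosh r_j+d_j\sinh r_j+\tfrac13\min(d_j^2,|d_j|)\cosh r_j .$$
Summing over $j$ gives $F(u\pm se_i)\ge(1+s^2/(48m))F(u)$. Since $s^2\le4m$, the factor is at least $e^{s^2/(64m)}$. ∎

## 4 Analysis and comparison of local and global error bounds

### 4.1 Comparison of bounds on $|T|$

**Corollary 4.1.** *Fix $0<\sigma<1$ and $\beta>1$. Let $t=\lceil m^\sigma\rceil$, $n=\lceil m^\beta\rceil$ and $m\to\infty$. Up to factors depending on $\sigma$ and $\beta$, the least constant $c_1$ over all matrices and decoders is as follows.*

(a) *For all sets of size $t$, it is $\sqrt{(\log m)/m}$.*

(b) *For all intervals of length $t$, it is $1/\sqrt m$ if $\sigma<1/2$ and $\sigma+\beta<2$.*

(c) *Let $\beta<3/2$, and require unit columns, $\mu\le(\log m)/\sqrt m$ and $c_0\le\log m$. For intervals, it is $1/\sqrt m$ if $\sigma<1/2$, and $\sqrt{(\log m)/m}$ if $\sigma>1/2$.*

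*In each case $(P_{1,w})$ attains the stated order for every $w\in[0,1]$.*

**Proof.** The upper bounds come from Theorems 2.1 and 3.1 and Lemma 2.2(i). The lower bounds come from Lemma 2.2(ii), (iii) and Theorems 3.4 and 3.5. In Theorem 3.4 take $\delta=\min\{1/10,(\sigma-1/2)/4,(\beta-1)/3\}$. ∎

For $w=0$, Theorem 2.3 requires $|T|<1+1/\mu$, which at optimal coherence allows $|T|$ of order $\sqrt m$. Part (c) shows that, at the level of exponents, this is exactly where intervals stop being easier than the whole signal for such matrices.

### 4.2 Comparison of bounds on error

In (2) we have $d\le2$. By the Welch bound, its tail coefficient is at least $\sqrt{t/(2m)}$ for every matrix with $n\geq 2m$. In the range of Corollary 4.1(b), the orders compare as follows.

| Guarantee | Tail coefficient |
|---|---|
| Coherence bound (2) | at least $\sqrt{t/m}$ |
| Optimal global bound | $\sqrt{(\log m)/m}$ |
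| Optimal bound on arbitrary sets | $\sqrt{(\log m)/m}$ |
| Optimal bound on intervals | $1/\sqrt m$ |

Coherence and restricted isometry constants do not change when columns are permuted. By Theorem 3.5, no argument based only on them can reach the last row.

Nor can a linear decoder. Let $t\le m\le n/4$ and $t\mid n$, and suppose each of the $n/t$ consecutive intervals has a linear decoder with constant $c_1$. Together these decoders give an $n\times n$ error matrix $E$ with $\operatorname{rank}(I-E)\le m$, $|E_{jj}|\le c_1$ and $\|E\|_F\le nc_1/\sqrt t$. The inequality $\operatorname{tr}(I-E)\le\sqrt m\|I-E\|_F$ then forces $c_1\ge\frac14\sqrt{t/m}$.

The gain is compatible with optimal global recovery. As in [7], stack our matrix with a restricted isometry having $m$ rows and order $2k$, where $k\asymp m/\log(en/m)$. For $w=1$, the standard estimate $\|x^*-x\|_1\le C\|x-x_k\|_1+C\sqrt k\,\epsilon$ holds [6]. Inserting it in (1) gives
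$$\|x_T^*-x_T\|_2\le K'\epsilon+\frac{K'}{\sqrt m}\|x-x_k\|_1$$
on all intervals of length at most $t$ at once. Here the decoder does not need to know $T$.

## 5 Conclusion

An interval of length up to $m^{1/2-\delta}$ can be recovered with the optimal constant $O(m^{-1/2})$ whenever $nt\le m^{2-\delta}$. Scattered sets of polynomial size cost as much as the whole signal, and so do longer intervals in stable recovery with incoherent matrices. Three cases are not settled here: intervals with $t<\sqrt m$ and $nt\ge m^{2-o(1)}$, the boundary $t=m^{1/2+o(1)}$, and longer intervals without the coherence and stability assumptions.
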